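# The Price of an Unknown Utility in Online Portfolio Selection with Predicted Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Portfolio Selection (OPS) when one predicted distribution of returns is published to many investors, each of whom maximizes her own expected utility. For a single known utility, logarithmic regret is possible against both the investor who follows the predictions and the best constant portfolio. We ask whether this protection can be built into the prediction itself, for all utilities at once.

Consider $n$ assets with bounded returns, $T$ periods, and all increasing, Lipschitz, strongly concave utilities. Our algorithm, Chained Defensive Correction (CDC), gives every investor regret $O(n\log T+\min\{T,(nT+S_T)^{1/3}\})$. The data-dependent quantity $S_T$, which CDC need not know, measures how surprising the returns were under the predictions. The same bound holds against the best utility function in hindsight.

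We prove matching lower bounds for every fixed $n\ge2$. The minimax regret is $\Theta(T^{1/3})$ even when every prediction is the true law of the returns, and it is linear when predictions are arbitrary. For utilities with $k$ bounded derivatives, the exponent is exactly $1/(2k-1)$.

Finally, we show that all power utilities in a compact range of risk aversion can be served with regret $O(n\log T)$ under arbitrary predictions, whereas their mixtures force linear regret.

**Keywords:** Online portfolio selection, Predicted returns, Expected utility, Data-dependent regret, Defensive forecasting.

## 1. Introduction

In the OPS problem of Cover (1991), an investor repeatedly chooses a portfolio $w_t$ in the simplex $\Delta_n$, sees returns $r_t$, and multiplies her wealth by $r_t^\top w_t$. Putta and Agrawal (2025) supply her with a predicted distribution $D_t$ of $r_t$. An expected utility investor with utility $U$ responds to a prediction $D$ by holding

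$$w(U,D)\in\arg\max_{w\in\Delta_n}\mathbb E_{r\sim D}[U(r^\top w)].$$

Their BoB-OPS algorithm mixes this portfolio with a regret minimizing one and nearly matches the better of the two.

To do so, it must know $U$. A publisher of predictions usually does not know the utilities of its readers and cannot change their portfolios. It can only change what it publishes. This leads to the following game.

---

**OPS with a Corrected Prediction - Interaction Protocol:**

**for** $t=1$ *to* $T$ **do**

- The corrector receives a prediction $D_t$ and publishes a distribution $\hat D_t$.
- For every utility $V$ in a class $\mathcal V$, investor $V$ holds $w(V,\hat D_t)$.
- The market reveals $r_t$.

**end**

---

Each investor measures performance by her own utility. Define

$$\mathrm{Reg}(V,U)=\max\left\{\sum_{t=1}^TV\big(r_t^\top w(U,D_t)\big),\ \max_{w\in\Delta_n}\sum_{t=1}^TV(r_t^\top w)\right\}-\sum_{t=1}^TV\big(r_t^\top w(V,\hat D_t)\big).$$

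Our main object is $\mathrm{Reg}(V)=\mathrm{Reg}(V,V)$. It is small when investor $V$ does nearly as well as she would have done with either the original predictions or her best constant portfolio. The quantity $\sup_U\mathrm{Reg}(\log,U)$ measures a related cost: the log-wealth lost by not knowing which utility would have used the predictions best.

Either benchmark in $\mathrm{Reg}(V)$ is easy to meet alone. Publishing $D_t$ meets the first exactly. Publishing the empirical distribution of past returns makes every investor run Follow-The-Leader, which has logarithmic static regret for smooth, strongly concave utilities (Hazan et al., 2007). We determine the cost of meeting both.

### 1.1. Notation

Let $n,T\ge2$, with $T$ known. Returns and all distributions live on $[c,C]^n$, where $0<c<C$. Put $\bar x=(c+C)/2$ and fix $K\ge2\max\{1,1/c,C^2\}$. Ties in $w(U,D)$ are broken by least Euclidean norm. We use three classes of utilities on $[c,C]$.

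- $\mathcal U$ consists of all nondecreasing $K$-Lipschitz $U$ such that $U(x)+x^2/(2K)$ is concave. Kinks are allowed.
- $\mathcal U_k$, for $k\ge2$, consists of all $U\in C^k$ with $|(U-\log)^{(i)}|\le\rho$ for $1\le i\le k$. Here $\rho\in(0,1/K]$ is any fixed radius, so $\mathcal U_k\subset\mathcal U$.
- $\mathcal P$ consists of the power utilities $V_\gamma$, where $V_\gamma'(x)=\bar x^{\gamma-1}x^{-\gamma}$ and $\gamma$ ranges over a nondegenerate compact interval in $(0,\infty)$. We take $K$ large enough that $\mathcal P\subset\mathcal U$.

Write $Df=\mathbb E_{r\sim D}f(r)$ and $\|v\|_D^2=\mathbb E_{r\sim D}(r^\top v)^2$. The *surprise* of $r$ under $D$ and the total surprise are

$$s(D,r)=\sup\{(r^\top v)^2:\mathbf 1^\top v=0,\ \|v\|_D\le1\},\qquad S_T=\sum_{t=1}^Ts(D_t,r_t).$$

Let $\bar r$ be the projection of $r$ onto $\mathbf 1^\perp$, and let $\Sigma=\mathbb E_D[\bar r\bar r^\top]$. Then $s(D,r)=\bar r^\top\Sigma^+\bar r$ if $\bar r$ is in the range of $\Sigma$, and it is infinite otherwise. In particular,

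$$\mathbb E_{r\sim D}\,s(D,r)\le n-1. \tag{1}$$

Predictions are *correct* if $D_t$ is the conditional law of $r_t$ given everything that precedes it. In that case $\mathbb ES_T\le nT$.

## 2. Prior Works and Our Contributions

### 2.1. OPS with Predicted Returns

For one given $U$, BoB-OPS guarantees $\mathrm{Reg}(\log,U)=O(n\log T)$, even for unbounded returns (Putta and Agrawal, 2025). MohammadpourAzari et al. (2026) also protect a single investor against untrusted predictions. Both methods control the portfolio directly. We know of no earlier minimax analysis of the game above, or of regret against the best utility in hindsight.

### 2.2. One Prediction for Many Decision Makers

For binary outcomes, Chernov and Vovk (2009) compete with $N$ experts under $M$ mixable proper losses with regret $O(\log MN)$. U-calibration treats infinitely many losses against static benchmarks (Kleinberg et al., 2023), and logarithmic regret is possible for smooth losses (Frongillo et al., 2026). Omniprediction allows richer benchmarks (Gopalan et al., 2022; Okoroafor et al., 2025; Liu et al., 2026). Calibeating improves a given forecaster under many scoring rules (Foster and Hart, 2026; Fichtl et al., 2026). Recent multi-class lower bounds, like ours, exploit the requirement that agents best respond (arXiv:2612.32399).

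These works mainly concern finitely many outcomes. Closest to our setting, Lu et al. (2025) handle nonlinear losses of vector outcomes, with general bounds that scale exponentially in the dimension.

Our regret exponent does not depend on the number of assets, and our upper bound is at most linear in that number. Table 1 summarizes the results.

**Table 1: Minimax value of $\sup_{V\in\mathcal V}\mathrm{Reg}(V)$ for fixed $n$**

| Class $\mathcal V$ | Correct predictions | $S_T\le S$, where $S\ge T$ | Arbitrary predictions |
|---|---|---|---|
| $\{\log\}$, portfolio chosen directly (BoB-OPS) | $O(\log T)$ | $O(\log T)$ | $O(\log T)$ |
| $\mathcal U$ (Theorems 2, 4) | $\Theta(T^{1/3})$ | $\Theta(\min\{T,S^{1/3}\})$ | $\Theta(T)$ |
| $\mathcal U_k$ (Theorems 2, 4) | $\Theta(T^{\frac1{2k-1}})$ | $\Theta(\min\{T,S^{\frac1{2k-1}}\})$ | $\Theta(T)$ |
| $\mathcal P$ (Theorem 7) | $O(\log T)$ | $O(\log T)$ | $O(\log T)$ |
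| $\mathrm{conv}\,\mathcal P$ (Theorems 2, 7) | $T^{o(1)}$ | $S^{o(1)}$ | $\Theta(T)$ |

### 2.3. Techniques

CDC combines defensive forecasting (Vovk et al., 2005; Chernov and Vovk, 2009) with chaining, as used in online nonparametric regression (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015). Its tests are self-normalized in the manner of Bercu and Touati (2008). A stability lemma, together with the notion of surprise, makes these tools applicable to utilities.

The main new argument is the lower bound. A corrector has infinitely many degrees of freedom and can use implausible scenarios to steer different investors differently (Lemma 6). We limit this power with a rigidity inequality (Lemma 3). It starts from the familiar convexity of best-response level sets (Lambert et al., 2008), here applied to utilities. It then uses the polynomial Jacobian of $x\mapsto x+sv(x)$, a device found in Milnor (1978).

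## 3. Chained Defensive Correction

Let $\mathrm{dist}(U,V)$ be the least $\epsilon\ge0$ such that

$$|(U-V)(x)-(U-V)(y)|\le\epsilon|x-y|+\epsilon^2\quad\text{for all }x,y\in[c,C].$$

It is at most $\sqrt{2\|U-V\|_\infty}$, and also at most $\|U'-V'\|_\infty$.

**Lemma 1** *For all $U,V\in\mathcal U$ and every $D$, we have $\|w(U,D)-w(V,D)\|_D\le2K\,\mathrm{dist}(U,V)$. Moreover, $U\mapsto w(U,D)$ is continuous with respect to $\mathrm{dist}$.*

We say that $\mathcal V\subseteq\mathcal U$ has *entropy exponent* $p\in(0,1]$ if, for some $A$ and all integers $l\ge0$, it contains a $2^{-l}$-net $\mathcal V_l$ for $\mathrm{dist}$ with $\log|\mathcal V_l|\le A2^{lp}$.

Bounded Lipschitz concave functions on an interval have sup-norm entropy $O(\delta^{-1/2})$ (Bronshtein, 1976). Since additive constants are irrelevant, $\mathcal U$ has exponent $1$. Bounded subsets of $C^{k-1}$ have sup-norm entropy $O(\delta^{-1/(k-1)})$ (Kolmogorov and Tikhomirov, 1959). Applying this to derivatives, $\mathcal U_k$ has exponent $1/(k-1)$, and $\mathrm{conv}\,\mathcal P$ has every exponent in $(0,1]$.

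**Comparisons.** Let $W=\{w\in\Delta_n:nTw\in\mathbb Z^n\}$. This is a $1/T$-net of $\Delta_n$ in $\ell_1$, and $|W|\le(e(T+1))^n$. Put

$$\Theta=\mathcal V\times(\mathcal V\sqcup W),\qquad\Theta_l=\mathcal V_l\times(\mathcal V_l\sqcup W).$$

The map $\pi_l:\Theta\to\Theta_l$ replaces each utility by a nearest point of $\mathcal V_l$.

In round $t$, the benchmark of $\theta=(V,b)$ is $u=w(b,D_t)$ if $b\in\mathcal V$, and $u=b$ if $b\in W$. For a candidate publication $P$, define the instantaneous regret and its increments by

$$g^\theta(r)=V(r^\top u)-V(r^\top w(V,P)),\qquad h_l^\theta=g^\theta-g^{\pi_{l-1}\theta}\quad(\theta\in\Theta_l).$$

Let $I=\lceil p^{-1}\log_2T\rceil$. For $0\le i\le I$, the following function detects returns at which the increments finer than level $i$ are large:

$$\phi_i(r)=\min\Big\{1,\ \max_{i<l\le2I,\ \theta\in\Theta_l}4^{l-i}h_l^\theta(r)^2\Big\}.$$

**Tests.** For each $i$, we use the following functions $X_t(P,r)$.

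- **(a)** $\eta(g-Pg)-\eta^2P(g^2)$, where $g=g^\theta$, $\theta\in\Theta_i$ and $\eta=1/(4K^3)$.
- **(b)** $\eta_l(h-Ph)-\frac12\eta_l^2\big(h^2+P(h^2)\big)$, where $h=(1-\phi_i)h_l^\theta$, $i<l\le2I$, $\theta\in\Theta_l$ and $\eta_l=2^{3(l-i)/2}$.
- **(c)** $\frac12P\phi_i-\phi_i$.

Group the tests by type, by $i$, and for type (b) also by $l$. Divide a total weight of $1/2$ equally among the groups, and then equally within each group. Let $\omega_X$ be the resulting weight of test $X$. The potential is

$$\Psi_t=\frac{n(T-t)+\sum_{t'\le t}s(\hat D_{t'},r_{t'})}{2nT}+\sum_X\omega_X\exp\Big(\sum_{t'\le t}X_{t'}(\hat D_{t'},r_{t'})\Big).$$

Write $\Psi_t(P,r)$ for its value when $(\hat D_t,r_t)=(P,r)$.

---

**Algorithm 1:** Chained Defensive Correction (CDC)

**for** $t=1$ *to* $T$ **do**

- Receive $D_t$ and form the tests.
- For each distribution $Q$, let $P_Q=\frac{T}{T+1}Q+\frac1{T+1}\mathrm{Unif}([c,C]^n)$.
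- Publish $\hat D_t=P_Q$ for a $Q$ that minimizes $\max_r\Psi_t(P_Q,r)$.
- Observe $r_t$.

**end**

---

### 3.1. CDC Regret Bound

**Theorem 2** *Let $\mathcal V\subseteq\mathcal U$ have entropy exponent $p$. For every sequence of predictions and returns, CDC satisfies*

$$\sup_{U,V\in\mathcal V}\mathrm{Reg}(V,U)=O\Big(n\log T+\min\big\{T,\ (nT+S_T)^{\frac p{p+2}}\big\}\Big).$$

*The constant depends only on $K$, $A$ and $p$. The exponent is $1/3$ for $\mathcal U$ and $1/(2k-1)$ for $\mathcal U_k$.*

With correct predictions, (1) and Jensen's inequality give expected regret $O(n\log T+(nT)^{1/3})$ for $\mathcal U$. CDC is deterministic, but it is not computationally efficient.

## 4. Lower Bounds

Let $d=n+2$ and $\Lambda\ge2d+3$. In $\mathbb R^d$, call $\{\|\lambda\|\le1\}$ the *core* and $\{\Lambda\le\|\lambda\|\le\Lambda^2\}$ the *shell*. Write $\mathbb E_{\rm core}$ and $\mathbb E_{\rm shell}$ for uniform averages over them.

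**Lemma 3 (Rigidity)** *Let $\lambda\mapsto U_\lambda\in\mathcal U\cap C^2$ and $\lambda\mapsto\sigma(\lambda)\in\mathbb R$ be affine on $\{\|\lambda\|\le\Lambda^2\}$. For every distribution $D$ and every Borel $F\ge0$,*

$$\mathbb E_{\rm core}\,F\big(w(U_\lambda,D),\sigma(\lambda)\big)\le2^{d+1}\Lambda^{2d}\ \mathbb E_{\rm shell}\,F\big(w(U_\lambda,D),\sigma(\lambda)\big).$$

The constant does not depend on $D$, however degenerate $D$ is. Thus any behavior that a publication induces in the core also occurs on a comparable fraction of the shell. We will build markets in which the core needs one behavior and the shell needs another.

**Theorem 4** *Fix $n\ge2$ and $k\ge2$. There is $c_0>0$, independent of $T$ and $S$, such that the following hold for every corrector, including randomized ones.*

*(i) For all large $T$, there are fixed predictions with at most two atoms each such that, for independent $r_t\sim D_t$,*

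$$\mathbb E\sup_{V\in\mathcal U_k}\mathrm{Reg}(V)\ge c_0T^{\frac1{2k-1}}.$$

*(ii) For all $T$ and all large $S$, there are fixed predictions and returns with $S_T\le S$ such that*

$$\mathbb E\sup_{V\in\mathcal U_k}\mathrm{Reg}(V)\ge c_0\min\{T,S^{\frac1{2k-1}}\}.$$

Since $\mathcal U_2\subset\mathcal U$, Theorems 2 and 4 give the second and third rows of Table 1. The hard utilities are arbitrarily close to the logarithm, and the only static benchmark used is $(\frac12,\frac12,0,\dots,0)$.

Competing with the best utility in hindsight has the same cost, even for a single known investor.

**Theorem 5** *Both bounds of Theorem 4 hold with $\sup_{U\in\mathcal U_k}\mathrm{Reg}(\log,U)$ in place of $\sup_V\mathrm{Reg}(V)$. This remains true if the logarithmic investor chooses her portfolios by an arbitrary online rule.*

## 5. Power Utilities and Their Mixtures

Lemma 3 concerns affine families. Power utilities are linearly independent, and for them the corrector has essentially complete control.

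**Lemma 6 (Universality)** *For every continuous map $\gamma\mapsto\tilde w(\gamma)\in\Delta_n$ and every $\delta>0$, there is a finitely supported $D$ with $\sup_\gamma\|w(V_\gamma,D)-\tilde w(\gamma)\|_1\le\delta$.*

**Theorem 7** *Suppose that predictions and returns are arbitrary.*

*(i) There is a corrector under which every $V\in\mathcal P$ has regret $O(1)$ against $w(V,D_t)$ and static regret $O(n\log T)$.*

*(ii) For fixed $n$, every corrector has worst-case $\mathbb E\sup_{V\in\mathrm{conv}\,\mathcal P}\mathrm{Reg}(V)=\Omega(T)$.*

*(iii) Every corrector has worst-case $\mathbb E\sup_{U\in\mathcal P}\mathrm{Reg}(\log,U)=\Omega(T)$.*

Part (ii) shows that a guarantee for a class need not extend to its convex hull. Part (iii) separates our two notions of regret.

## 6. Conclusion

The guarantee of BoB-OPS can be built into a published prediction, at a polynomial cost. For a fixed number of assets, we determined this cost up to constant factors, in terms of the smoothness of the utilities and the total surprise. Our upper bounds require bounded returns and strong concavity, and our lower-bound constants deteriorate with $n$. The optimal dependence on $n$ and the existence of an efficient corrector with the optimal rate remain open.

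## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** Strong concavity and optimality give, for every $w\in\Delta_n$,

$$\mathbb E_D\big[U(r^\top w(U,D))-U(r^\top w)\big]\ge\frac1{2K}\|w(U,D)-w\|_D^2. \tag{2}$$

Put $x=\|w(U,D)-w(V,D)\|_D$ and $\epsilon=\mathrm{dist}(U,V)$. Apply (2) to each utility at the other's maximizer, and add. This yields $x^2/K\le\epsilon x+\epsilon^2$, so $x\le2K\epsilon$.

Let $\Pi$ be the orthogonal projection onto the span of the support of $D$. Since $\|\cdot\|_D$ is a norm on that span, $z=\Pi w(U,D)$ is Lipschitz in $U$ with respect to $\mathrm{dist}$. By (2), the set of maximizers is $\{w\in\Delta_n:\Pi w=z\}$. A nonempty polyhedron is Lipschitz, in Hausdorff distance, in the right-hand side of its constraints (Hoffman, 1952). Its least-norm point is therefore continuous in $z$. ∎

**Proof of Theorem 2.**

*Step 1: the potential stays bounded.* Every test satisfies $\mathbb E_{r\sim P}\,e^{X_t(P,r)}\le1$. For the three types, this follows respectively from

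$$e^x\le1+x+x^2\ \ (|x|\le1),\qquad e^{x-x^2/2}\le1+x+\tfrac{x^2}2\ \ (x\in\mathbb R),\qquad e^{-x}\le1-\tfrac x2\ \ (0\le x\le1).$$

The first applies because $|g^\theta|\le KC\le K^2/2$. Together with (1), we obtain $\mathbb E_{r\sim P}\Psi_t(P,r)\le\Psi_{t-1}$.

Define $F(Q,Q')=\mathbb E_{r\sim Q'}\Psi_t(P_Q,r)$. Since $\Psi_t\ge0$, we have $F(Q,Q)\le(1+1/T)\Psi_{t-1}$.

The uniform component makes $\|\cdot\|_{P_Q}$ a norm. Hence each $w(V,P_Q)$ is a unique maximizer and is continuous in $Q$ for the weak topology. The surprise $s(P_Q,r)$ is also continuous. There are finitely many tests, so $\Psi_t(P_Q,r)$ is jointly continuous in $(Q,r)$.

Fan's (1972) inequality states that, on a compact convex set, a function continuous in its first argument and concave in its second satisfies $\min_Q\sup_{Q'}F(Q,Q')\le\sup_QF(Q,Q)$. It follows that $\Psi_t\le(1+1/T)\Psi_{t-1}$. Since $\Psi_0=1$, we get $\Psi_T\le e$, and therefore

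$$\sum_ts(\hat D_t,r_t)\le2enT,\qquad\sum_tX_t(\hat D_t,r_t)\le1+\log\frac1{\omega_X}\quad\text{for every test }X. \tag{3}$$

*Step 2: nearby comparisons have similar regret.* Regret is always $O(T)$, so assume that $M=nT+S_T$ is finite. From now on $P=\hat D_t$, and functions not under $P$ are evaluated at $r_t$. Put $q_t=1+s(D_t,r_t)+s(\hat D_t,r_t)$. By (3), $\sum_tq_t=O(M)$.

Let $\theta'=\pi_l\theta$. Denote the two investors by $V,V_1$, their benchmarks by $u,u_1$, and their portfolios by $w,w_1$. Then

$$g^\theta-g^{\theta'}=\big[V(r^\top u)-V(r^\top u_1)\big]-\big[V(r^\top w)-V(r^\top w_1)\big]+\big[(V-V_1)(r^\top u_1)-(V-V_1)(r^\top w_1)\big].$$

Lemma 1 and the definition of surprise bound the first two brackets. The definition of $\mathrm{dist}$ bounds the third. Thus

$$|g^\theta-g^{\pi_l\theta}|=O(2^{-l}\sqrt{q_t}). \tag{4}$$

Fix $0\le i\le I$ and put $H=n\log T+2^{ip}$. Since $p\le1$, the bound on a test in (3) is $O(H)$ for types (a) and (c), and $O(2^{l-i}H)$ for type (b). By (4), $\phi_i=O(4^{-i}q_t)$. Test (c) now gives

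$$\Phi:=\sum_t(\phi_i+P\phi_i)=O(4^{-i}M+H). \tag{5}$$

*Step 3: chaining.* Given $\theta\in\Theta$, set $\theta_{2I}=\pi_{2I}\theta$ and $\theta_{l-1}=\pi_{l-1}\theta_l$. Write

$$g=g^{\theta_{2I}},\qquad g_0=g^{\theta_i},\qquad f=g-g_0=\sum_{l>i}h_l^{\theta_l},\qquad\tilde h_l=(1-\phi_i)h_l^{\theta_l}.$$

At every return where $\phi_i<1$, we have $|h_l^{\theta_l}|\le2^{i-l}\sqrt{\phi_i}$. Also, $|f|\le K^2$ everywhere. Consequently, at every return,

$$f^2\le K^4\phi_i,\qquad\tilde h_l^2\le4^{i-l}\phi_i.$$

Decompose

$$g=\big[Pg+g_0-Pg_0\big]+\big[\phi_if-P(\phi_if)\big]+\sum_{l>i}\big[\tilde h_l-P\tilde h_l\big].$$

For the first bracket, (2) and the Lipschitz property give $Pg\le-P(g^2)/(2K^3)=-2\eta P(g^2)$. Test (a) and the inequality $g_0^2\le2g^2+2f^2$ give

$$\sum_t(g_0-Pg_0)\le2\eta\sum_tP(g^2)+O(\Phi+H).$$

So the first bracket sums over time to at most $O(\Phi+H)$. The second sums to at most $K^2\Phi$. For the remaining brackets, test (b) gives

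$$\sum_t(\tilde h_l-P\tilde h_l)\le\frac{\eta_l}2\,4^{i-l}\Phi+\frac{O(2^{l-i}H)}{\eta_l}=O\big(2^{-(l-i)/2}(\Phi+H)\big),$$

which is summable over $l$.

By (4) and $q_t\ge1$, replacing $g$ by $g^\theta$ costs $O(4^{-I}M)$. Rounding a constant portfolio to $W$ costs $O(1)$. Using (5), we conclude that

$$\sup_{U,V\in\mathcal V}\mathrm{Reg}(V,U)\le O(n\log T+2^{ip}+4^{-i}M)\qquad\text{for all }0\le i\le I.$$

Take $i=\lfloor(\log_2M)/(p+2)\rfloor$. If this exceeds $I$, then $M^{p/(p+2)}\ge T$ and the trivial bound suffices. ∎

## Appendix B. Proofs from Section 4

**Proof of Lemma 3.** With $\Pi$ as in the proof of Lemma 1, put $z(\lambda)=(\Pi w(U_\lambda,D),\sigma(\lambda))$. That proof shows that $z$ is Lipschitz and determines $w(U_\lambda,D)$. Hence the integrand $F$ depends on $\lambda$ only through $z(\lambda)$.

For fixed $w$, the gradient $\mathbb E_D[U_\lambda'(r^\top w)r]$ is affine in $\lambda$. Its linear part is an $n\times d$ matrix that is a Lipschitz function of $\Pi w$. Append the row $\nabla\sigma^\top$ and call the result $A(z)$. This matrix has $n+1<d$ rows, so its kernel is nontrivial.

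Suppose that $v\in\ker A(z(\lambda))$ and $\|\lambda+v\|\le\Lambda^2$. The concave objectives of $U_\lambda$ and $U_{\lambda+v}$ have the same gradient at $w(U_\lambda,D)$, so this point maximizes both. Therefore

$$z(\lambda+v)=z(\lambda). \tag{6}$$

Partition the range of $z$ into countably many Borel sets such that, on each set, $A$ has constant rank and one fixed minor of that order is bounded away from zero. On each set, Cramer's rule gives a Lipschitz kernel vector with one coordinate equal to $1$. Rescale it to obtain a Lipschitz kernel vector $v(z)$ of length $2\Lambda$.

Fix one of these sets. Let $E$ and $E'$ be its preimages in the core and the shell. Extend $v\circ z$ from $E$ to a Lipschitz map $Y$ on $\mathbb R^d$.

For $s=1,\dots,d+1$, the map $\lambda\mapsto\lambda+sY(\lambda)$ sends $E$ into $E'$ and preserves $z$, by (6). It is injective on $E$, because two points with the same image have the same $z$ and hence the same displacement. The area formula for Lipschitz maps (Evans and Gariepy, 1992, Section 3.3) gives

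$$\int_EF\,|\det(\mathrm{Id}+s\nabla Y)|\,d\lambda\le\int_{E'}F\,d\lambda.$$

Wherever $\nabla Y$ exists, the determinant is a polynomial in $s$ of degree at most $d$, and it equals $1$ at $s=0$. Its finite difference of order $d+1$ vanishes, so

$$1\le\sum_{s=1}^{d+1}\binom{d+1}s|\det(\mathrm{Id}+s\nabla Y)|.$$

Thus $\int_EF\le2^{d+1}\int_{E'}F$. Sum over the partition. The result follows because the volume of the shell is at most $\Lambda^{2d}$ times that of the core. ∎

### B.1. Coin Markets

All our lower bounds share one construction. Set

$$B=2\Lambda^3,\qquad\alpha=\Lambda^{-5},\qquad\mathbf b=(1,-1,\dots,-1).$$

The *position* of a portfolio $w$ is $a=\mathbf b^\top w\in[-1,1]$. Let $\mathrm{cl}$ denote clipping to $[-1,1]$.

A *coin market* consists of an affine family $U_\sigma\in\mathcal U\cap C^2$, indexed by $\sigma\in[-B,B]^N$, and $N$ blocks of $L$ rounds. The predictions are any fixed sequence. The returns are

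$$r_t=x_t(\mathbf 1+\epsilon y_t\mathbf b),\qquad\epsilon=\alpha/\sqrt L,$$

where the $y_t$ are independent fair signs and $x_t\in[c,C]$ is determined by $y_t$ and the block index $j$. We require two conditions.

- **(M1)** $|x_tU_\sigma'(x_t(1+\epsilon a))-1|\le2B\epsilon$ for all $\sigma$ and all $|a|\le1$.
- **(M2)** The position $a_t^0$ that maximizes the true expected utility of $U_\sigma$ is either always $0$ or always $\mathrm{cl}(\sigma_j)$.

Let $a_t^1$ be the other of these two positions. Let $R(\sigma)$ be the regret of investor $U_\sigma$ against the better of the sequences $(a_t^0)$ and $(a_t^1)$.

**Lemma 8** *If $\Lambda$ is sufficiently large in terms of $n$, $c$ and $K$, there is $c_\Lambda>0$ such that every corrector, in every coin market, satisfies $\mathbb E\sup_\sigma R(\sigma)\ge c_\Lambda N$.*

**Proof.** Constants in $O(\cdot)$ do not depend on $\Lambda$, $N$ or $L$.

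*Step 1: a random investor correlated with the coins.* Start with a measure under which the following are independent:

- the coins and the corrector's random seed;
- variables $\zeta_j\sim\mathcal N(0,\Lambda^2)$ and $\xi_j\sim\mathcal N(0,\mathrm{Id}_d)$, for $j\le N$;
- a point $\lambda$ that is uniform on the core or uniform on the shell.

We treat the two choices of $\lambda$ in parallel. Define

$$\sigma_j=(\zeta_j+\lambda^\top\xi_j)\,\mathbb 1\{|\zeta_j|\le\Lambda^2,\ \|\xi_j\|\le\Lambda\}.$$

This is affine in $\lambda$, and it is bounded by $B$ when $\|\lambda\|\le\Lambda^2$. The indicator vanishes with probability $O(e^{-\Lambda^2/4})$.

Let $\chi\in\{\pm1\}$ be the sign for which $a_t^1-a_t^0=\chi\,\mathrm{cl}(\sigma_j)$. Put $\beta=L^{-1/2}$, and let $Y_j$ be the sum of the coins in block $j$. Define $\mathbb P$ by the density

$$\prod_{j=1}^N\Big(1+\frac\chi2\sin(\beta Y_j)\sin\zeta_j\Big).$$

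Since $\sin\zeta_j$ has mean zero, the joint law of the coins and the seed is unchanged. Hence $\mathbb E\sup_\sigma R(\sigma)\ge\mathbb E_{\mathbb P}R(\sigma)$ for either choice of $\lambda$.

Let $\mathbb E_j$ denote expectation using only the first $j-1$ factors of the density. Under it, the variables $\lambda$, $\zeta_j$, $\xi_j$ and the coins of block $j$ keep their original laws. They are independent of each other and of the remaining variables listed above.

*Step 2: one round.* For $t$ in block $j$, averaging $\frac12\sin(\beta Y_j)$ over the coins after time $t$ gives $\mu_t+\nu_ty_t$. Here $\mu_t$ and $\nu_t$ depend only on the earlier coins of the block, and

$$|\mu_t|\le\tfrac12,\qquad|\nu_t|\le\tfrac\beta2,\qquad\mathbb E_j\nu_t=\tfrac12\sin\beta\,\cos^{L-1}\beta\ge\tfrac\beta5.$$

Write the utility of position $a$ in round $t$ as $\bar G(a)+y_t\tilde G(a)$. By (M1), (M2) and strong concavity,

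$$|\bar G'|\le2B\epsilon^2,\qquad|\tilde G'-\epsilon|\le2B\epsilon^2\le\epsilon,\qquad\bar G(a_t^0)-\bar G(a)\ge\frac{c^2\epsilon^2}{2K}(a-a_t^0)^2. \tag{7}$$

Let $a_t$ be the investor's position under $\hat D_t$. For a benchmark $a\in\{a_t^0,a_t^1\}$, put $\bar\Delta=\bar G(a)-\bar G(a_t)$ and $\tilde\Delta=\tilde G(a)-\tilde G(a_t)$. Neither depends on $y_t$ or on later coins. Integrating out those coins shows that the expected regret in round $t$ under $\mathbb P$ is

$$\mathbb E_j\big[(1+\chi\mu_t\sin\zeta_j)\,\bar\Delta\big]+\chi\,\mathbb E_j\big[\nu_t\sin\zeta_j\ \tilde\Delta\big]. \tag{8}$$

Define $J=\frac1{NL}\sum_t\mathbb E_j(a_t-a_t^0)^2$, where $j$ is the block of $t$. Denote its two values by $J_{\rm core}$ and $J_{\rm shell}$. Condition on everything except $\lambda$, and apply Lemma 3 with the affine function $\sigma_j$. This gives

$$J_{\rm core}\le2^{d+1}\Lambda^{2d}J_{\rm shell}. \tag{9}$$

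*Step 3: the shell must stay near $a^0$.* Take $\lambda$ in the shell and use the benchmark $a_t^0$. By (7), the first term of (8) is at least $\frac{c^2\epsilon^2}{4K}\mathbb E_j(a_t-a_t^0)^2$.

In the second term, $|\tilde\Delta|\le4\epsilon$, and $\tilde\Delta$ depends on $(\zeta_j,\xi_j)$ only through $\sigma_j$. Let $Z=\zeta_j+\lambda^\top\xi_j$. Except with probability $O(e^{-\Lambda^2/4})$, the variable $\sigma_j$ equals $Z$ clipped to $[-B,B]$.

Given $Z$ and $\lambda$, the variable $\zeta_j$ is Gaussian with variance

$$\frac{\Lambda^2\|\lambda\|^2}{\Lambda^2+\|\lambda\|^2}\ge\frac{\Lambda^2}2.$$

The conditional mean of $\sin\zeta_j$ therefore has absolute value at most $e^{-\Lambda^2/4}$. So the second term of (8) is $O(\beta\epsilon e^{-\Lambda^2/4})$ in absolute value. Since $NL\epsilon\beta=\alpha N$ and $NL\epsilon^2=\alpha^2N$, summing gives

$$\mathbb E\sup_\sigma R(\sigma)\ge\alpha N\Big(\frac{c^2\alpha}{4K}J_{\rm shell}-O(e^{-\Lambda^2/4})\Big). \tag{10}$$

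*Step 4: the core must move away from $a^0$.* We first claim that, for $\|\lambda\|\le1$ and large $\Lambda$,

$$\mathbb E_j[\sin\zeta_j\ \mathrm{cl}(\sigma_j)\mid\lambda]\ge\frac1{3\Lambda}. \tag{11}$$

Let $\varphi$ be the density of $\zeta_j$, and let $f(x)=\mathbb E\,\mathrm{cl}(x+\lambda^\top\xi_j)$. Then $f'$ is the convolution of $\mathbb 1_{[-1,1]}$ with $\mathcal N(0,\|\lambda\|^2)$. Hence

$$\int f'(x)\cos x\,dx=2\sin(1)\,e^{-\|\lambda\|^2/2}>1,\qquad\int(1+|x|)f'(x)\,dx=O(1).$$

Two integrations by parts give

$$\int f\varphi\sin x\,dx=\int f'\varphi\cos x\,dx-\int(f'\varphi'+f\varphi'')\sin x\,dx.$$

Both $\|\varphi'\|_\infty$ and $\|\varphi''\|_1$ are $O(\Lambda^{-2})$. The right side is therefore at least $\varphi(0)-O(\Lambda^{-2})$, where $\varphi(0)=1/(\sqrt{2\pi}\Lambda)$. The indicator in $\sigma_j$ changes the expectation by $O(e^{-\Lambda^2/4})$. This proves (11).

Now take $\lambda$ in the core and use the benchmark $a_t^1$. By (7),

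$$\bar\Delta=O(B\epsilon^2),\qquad\tilde\Delta=\epsilon\chi\,\mathrm{cl}(\sigma_j)+\epsilon(a_t^0-a_t)+O(B\epsilon^2).$$

Insert these into (8). Under $\mathbb E_j$, the variable $\nu_t$ is independent of $(\zeta_j,\sigma_j)$. Using (11), Cauchy–Schwarz and $B\alpha=2\Lambda^{-2}$, we obtain

$$\mathbb E\sup_\sigma R(\sigma)\ge\alpha N\Big(\frac1{15\Lambda}-\frac12\sqrt{J_{\rm core}}-O(\Lambda^{-2})\Big). \tag{12}$$

*Step 5: combining the bounds.* If $J_{\rm core}\le(30\Lambda)^{-2}$, then the right side of (12) is at least $\alpha N/(30\Lambda)$ for large $\Lambda$. Otherwise, (9) gives

$$\alpha J_{\rm shell}\ge\frac{\Lambda^{-2d-7}}{900\cdot2^{d+1}}.$$

For large $\Lambda$, this dominates the exponential term in (10). Both cases give the claim. ∎

### B.2. The Hard Instances

Fix a large $\Lambda$ for which Lemma 8 holds and $\bar x(1\pm\alpha)\in[c,(\bar x+C)/2]$. If $NL<T$, fill the remaining rounds with the return $\bar x\mathbf 1$, predicted with certainty. These rounds add no regret and no surprise.

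**Proof of Theorem 4.** Put $h=(C-\bar x)/(16N)$. Split $[(\bar x+C)/2,C]$ into $2N$ intervals of length $4h$, with midpoints $m_j^+$ and $m_j^-$ for $j\le N$. Fix a smooth function $\psi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Define $U_\sigma$ by $U_\sigma(c)=\log c$ and

$$xU_\sigma'(x)=1+\kappa\sum_{j=1}^N\sigma_j\left[\psi\Big(\frac{x-m_j^+}h\Big)-\psi\Big(\frac{x-m_j^-}h\Big)\right].$$

The bumps have disjoint supports, so the first $k$ derivatives of $U_\sigma-\log$ are $O(B\kappa N^{k-1})$. There is therefore a constant $\kappa_0>0$ such that $\kappa\le\kappa_0N^{1-k}$ implies $U_\sigma\in\mathcal U_k$, $C\kappa\le h$ and $B\kappa\le1/2$.

In block $j$, let $D_t$ be uniform on the two points $m_j^+(\mathbf 1+\kappa\mathbf b)$ and $m_j^-(\mathbf 1-\kappa\mathbf b)$. All portfolio returns under $D_t$ lie on the flat parts of the bumps. Up to a constant, the predicted utility of position $a$ is

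$$\tfrac12(1+\kappa\sigma_j)\log(1+\kappa a)+\tfrac12(1-\kappa\sigma_j)\log(1-\kappa a).$$

This is maximized at $a=\mathrm{cl}(\sigma_j)$. Position $0$ is held by a constant portfolio. Thus $\mathrm{Reg}(U_\sigma)\ge R(\sigma)$ in any coin market with these predictions.

*(i)* Set $L=\lceil(\alpha N^{k-1}/\kappa_0)^2\rceil$ and $\kappa=\epsilon=\alpha/\sqrt L$, and draw $r_t\sim D_t$. Condition (M1) holds because

$$x_tU_\sigma'(x_t(1+\epsilon a))=\frac{1+\epsilon\sigma_jy_t}{1+\epsilon a}.$$

Condition (M2) holds with $a_t^0=\mathrm{cl}(\sigma_j)$. The largest $N$ with $NL\le T$ is $\Theta(T^{1/(2k-1)})$. Apply Lemma 8.

*(ii)* Set $L=1$, $\kappa=\kappa_0N^{1-k}$ and $r_t=\bar x(\mathbf 1+\alpha y_t\mathbf b)$. All $U_\sigma$ equal the logarithm on the realized range. So (M1) holds, and (M2) holds with $a_t^0=0$.

For $\mathbf 1^\top v=0$, we have

$$(r_t^\top v)^2=\bar x^2\alpha^2(\mathbf b^\top v)^2,\qquad\|v\|_{D_t}^2\ge\bar x^2\kappa^2(\mathbf b^\top v)^2.$$

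Hence $S_T\le(\alpha/\kappa_0)^2N^{2k-1}$ for every sequence of coins. Take the largest $N\le T$ for which this bound is at most $S$. Apply Lemma 8, and fix a sequence of coins whose expected regret is at least the average. ∎

**Proof of Theorem 5.** Use the same two markets. Relative to position $0$, position $a$ earns log-return $\log(1+\epsilon ay_t)$. For any online rule, this has nonpositive mean by Jensen's inequality.

In hindsight, choose $\sigma_j=\mathrm{sign}(Y_j)$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and Khintchine's inequality gives $\mathbb E|Y_j|\ge\sqrt{L/2}$. The portfolios $w(U_\sigma,D_t)$ therefore earn, in expectation, at least

$$N\epsilon\sqrt{L/2}-NL\epsilon^2\ge\alpha N/2.$$

The choices of $N$ above complete the proof. ∎

## Appendix C. Proofs from Section 5

We use one family of predictions throughout. Take finitely many vectors $v_l$, and finitely many pairs $(x_i,z_i)\in(c,C)\times\mathbb R^n$. For small $\tau>0$, let $D$ put half its mass uniformly on the points $\bar x\mathbf 1\pm\tau v_l$, and half uniformly on the points $x_i\mathbf 1+\tau^2z_i$. Taylor expansion gives

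$$\mathbb E_DU(r^\top w)=\mathrm{const}+\frac{\tau^2}2\left[\operatorname{avg}_iU'(x_i)\,z_i^\top w-\frac{|U''(\bar x)|}2\operatorname{avg}_l(v_l^\top w)^2\right]+O(\tau^3). \tag{13}$$

The constant does not depend on $w$. The remainder is uniform over $w\in\Delta_n$ and $U\in\mathrm{conv}\,\mathcal P$.

**Proof of Lemma 6.** Up to scaling, the functions $\gamma\mapsto V_\gamma'(x)$ are $e^{-s\gamma}$, where $s=\log(x/\bar x)$ ranges over a neighborhood of $0$. Their closed linear span contains their derivatives of all orders at $s=0$, and hence all polynomials. By the Weierstrass theorem, it contains every continuous function of $\gamma$.

Given $\delta'>0$, we can therefore choose the pairs $(x_i,z_i)$ so that

$$\left\|\frac{n\operatorname{avg}_iV_\gamma'(x_i)z_i}{|V_\gamma''(\bar x)|}-\tilde w(\gamma)\right\|_\infty\le\delta'\quad\text{for all }\gamma.$$

Take the $v_l$ to be the $n$ coordinate vectors. After a positive rescaling and a shift, (13) becomes

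$$-\|w-\tilde w(\gamma)\|_2^2+O(\delta')+O(\tau).$$

Choosing first $\delta'$ and then $\tau$ small puts every maximizer within $\delta$ of $\tilde w(\gamma)$, uniformly in $\gamma$. ∎

**Proof of Theorem 7.**

*(i)* The function $\exp(V_\gamma/K^3)$ is concave, because $(V_\gamma')^2\le K^2$ and $V_\gamma''\le-1/K$. For each $\gamma$, run exponential weights with gains $V_\gamma$ and rate $K^{-3}$. The experts are $w(V_\gamma,D_t)$, with prior weight $1/2$, and the points of $W$, which share the remaining weight equally.

Let $\tilde w_t(\gamma)$ be the weighted mean portfolio. By Jensen's inequality and telescoping, its regret is at most $K^3\log2$ against the first expert and at most $K^3\log(2|W|)$ against any point of $W$.

By Lemma 1, $\tilde w_t$ is continuous in $\gamma$. Publish the distribution supplied by Lemma 6 with $\delta=1/T$. This approximation and the rounding to $W$ together cost $O(1)$.

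*(ii)* Take $L=1$ and $N=T$. Choose distinct, equally spaced exponents $\gamma_1,\dots,\gamma_{3N}$, and set

$$U_\sigma=\frac1{3N}\sum_{i=1}^{3N}V_{\gamma_i}+\sum_{j=1}^N\sigma_j\psi_j,\qquad\psi_j=\frac{V_{\gamma_{3j-2}}-2V_{\gamma_{3j-1}}+V_{\gamma_{3j}}}{6NB}.$$

For $\sigma\in[-B,B]^N$, this is a convex combination of power utilities. Since $V_\gamma''(\bar x)=-\gamma/\bar x^2$ is affine in $\gamma$, the value $U_\sigma''(\bar x)$ does not depend on $\sigma$.

The returns $r_t=\bar x(\mathbf 1+\alpha y_t\mathbf b)$ define a coin market. Indeed, $\bar xU_\sigma'(\bar x(1+\alpha a))$ is an average of terms $(1+\alpha a)^{-\gamma}$, which gives (M1) for large $\Lambda$. Symmetry gives (M2) with $a_t^0=0$.

The functions $U_0',\psi_1',\dots,\psi_N'$ are linearly independent on $(c,C)$. Hence every linear functional on their span is a finite combination of point evaluations. For each $j$, we can thus find points $x_i$ and scalars $\theta_i$ with

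$$\operatorname{avg}_i\theta_iU_\sigma'(x_i)=|U_0''(\bar x)|\,\sigma_j\quad\text{for all }\sigma.$$

Use (13) with $z_i=\theta_i\mathbf b$ and the single vector $v_1=\mathbf b$. After a positive rescaling and a shift, the predicted utility of position $a$ is $\sigma_ja-a^2/2+O(\tau)$. Its maximizer tends to $\mathrm{cl}(\sigma_j)$ uniformly in $\sigma$ as $\tau\to0$.

Take this distribution as $D_j$. For small enough $\tau$, we have $\mathrm{Reg}(U_\sigma)\ge R(\sigma)-c_\Lambda T/2$ for every $\sigma$. Lemma 8 gives the result.

*(iii)* Use the same returns. Choose $2^T$ distinct exponents, indexed by the sign sequences $y'\in\{\pm1\}^T$. By piecewise linear interpolation and Lemma 6, there is a $D_t$ under which the investor indexed by $y'$ takes a position within $1/2$ of $y'_t$, for every $y'$.

The investor indexed by the realized coins gains at least $T\log(1+\alpha/2)$ in log-wealth over position $0$. Any online investor has expected gain at most $0$. ∎
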